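# Exact Learning of Causally Related Rewards from Polylogarithmically Many Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards propagate through an unknown causal network, an agent needs the network to know what each action is worth. The existing guarantee for the combinatorial semi-bandit with causally related rewards spends one round per node on learning it, however sparse it is, and requires an acyclic graph with a known order. Compressed sensing does not directly help, because the network itself generates the sensing matrix and can make it highly coherent. We show that adaptive experiments remove this obstacle. Consider a linear structural equation model with $N$ nodes and in-degree $d$, in which the total absolute weight of the walks into any node is at most $\kappa$. We recover it exactly, in polynomial time, from $d\cdot\operatorname{polylog}(N\kappa)$ experiments, whereas $d$ are necessary. Cycles and negative weights are allowed, and no causal order, incoherence, or minimum edge weight is assumed. Even without sparsity, $\operatorname{polylog}(N\kappa)$ experiments suffice to steer the network to any prescribed output. The proofs rest on a new lemma about convex functions on finite point sets. In the semi-bandit with budget $s$ and mean rewards bounded away from zero, graph learning takes $\tilde O(dN/s)$ rounds instead of $N$.

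## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a set of base arms and observes their rewards [Chen et al., 2013]. Nourani-Koliji et al. [2022] let these rewards drive a Structural Equation Model (SEM) $y=Ay+z$, whose total output is the payoff. The value of an arm then depends on everything downstream of it. Their policy, SEM-UCB, estimates the unknown matrix $A$ by sparse regression.

Sparsity plays no part in their guarantee, which relies on $N$ initial rounds with linearly independent inputs. It therefore says nothing about networks with more nodes than rounds. It also excludes cycles, which their own Covid-19 study allows. This leaves a basic question: *can a sparse network be learned efficiently from a number of experiments proportional to its degree?*

The question is older than the bandit model. Yeung et al. [2002] reported simulations in which logarithmically many perturbations sufficed for sparse gene networks. Rank conditions make the sparse solution unique [Bazerque et al., 2013; Hayden et al., 2014], but finding it by enumeration takes time $N^{\Theta(d)}$. Guarantees for convex relaxations require well-conditioned regressors, and here the regressors are the outputs of the unknown network. Hayden et al. [2014] observe that coherence grows with the edge gains and identify this as a potential limitation of compressed sensing for networks.

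We answer the question affirmatively whenever the entrywise absolute value of $A$ has spectral radius below one. This covers every acyclic model and every stable nonnegative model.

- **Steering (Theorem 1).** Polylogarithmically many experiments find the input that produces any prescribed output. The network may be dense, and hence unidentifiable from so few experiments.
- **Exact recovery (Theorem 2).** Steering to random outputs gives polynomial-time recovery from $d\cdot\operatorname{polylog}(N\kappa)$ experiments. This is optimal up to the polylogarithmic factor.
- **Regret (Theorem 3).** Semi-bandit feedback suffices to carry out these experiments, although the agent controls only the support of the input.

The main new tool is Lemma 1. For any $n$ points in Euclidean space, it provides an $O(\log n)$-Lipschitz convex function that has a kink of constant size at every point, in all but $O(\log^2 n)$ directions.

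The closest algorithmic result is due to Jambulapati et al. [2023]. They spectrally approximate a *symmetric* M-matrix from its inverse in $\tilde O(N^2)$ time, the cost of polylogarithmically many matrix–vector products. Their semidefinite approach relies on symmetry. Causal networks are directed, and experiments provide no products with the transpose. For general matrices this restriction is severe: Dereziński et al. [2026, Theorem 1.2] show that solving even an orthogonal system without the transpose takes $\lceil N/2\rceil$ products. For regression on passively sampled data, Kelner et al. [2021] prove limitations of preconditioned Lasso, and Kelner et al. [2024] use data-dependent rescaling when correlations arise from few latent variables. We also rescale, but we assume no such structure. Hütter and Rigollet [2019] estimate sparse cyclic models using interventions that cut edges, which our agent cannot perform. Later work on the bandit model treats changing environments, delays, and nonlinear relations [Nourani-Koliji et al., 2023; Ghoorchian and Maghsudi, 2023; Bauschmann and Maghsudi, 2026]. To our knowledge, Theorems 1 and 2 are new even for nonnegative acyclic networks.

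Section 2 defines the model, Section 3 describes the policy, and Section 4 states the guarantees. Section 5 concludes, and the appendix contains the proofs.

## 2 Problem Formulation

There are $N\ge2$ base arms. The reward vectors $b_t\in[0,1]^N$ are i.i.d. over time, with mean $\beta$. In round $t$, the agent chooses $x_t\in\{0,1\}^N$ with at most $s\le N$ ones and observes

$$z_t=\operatorname{diag}(b_t)\,x_t,\qquad y_t=Ay_t+z_t .$$

The payoff is $\mathbf 1^\top y_t$. Write $M=(I-A)^{-1}$ and $w=M^\top\mathbf 1$. The expected payoff of $x$ is $\mu(x)=\sum_i w[i]\beta[i]x[i]$, and the expected regret is

$$\mathcal R_T=T\max_x\mu(x)-\mathbb E\sum_{t=1}^T\mu(x_t).$$

Let $|A|$ denote the entrywise absolute value. We say that $A$ has *gain at most $\kappa$* if the series

$$\bar M=I+|A|+|A|^2+\cdots$$

converges and its row sums are at most $\kappa$. We say that $A$ has *in-degree at most $d$*, where $1\le d<N$, if each row has at most $d$ nonzero entries. Out-degrees are unrestricted. The agent knows $\kappa$ and, where it is used, $d$.

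An *experiment with error $\xi$* takes a requested input $z\in\mathbb R^N$ and returns a response $y$ with

$$y=Ay+z+\varepsilon,\qquad \|\varepsilon\|_\infty\le\xi .$$

The disturbance $\varepsilon$ is unobserved and may be adversarial. Section 3.2 implements experiments with semi-bandit rounds.

**Remark 1.** Our bounds on the number of experiments depend on $\kappa$ only through $\log\kappa$. If $A\ge0$ is stable, one can take $\kappa=N\max_i w[i]$. If $A$ is acyclic with absolute row sums at most one, one can take $\kappa=N$, whatever the depth of the graph.

**Remark 2.** Plain $\ell_1$ minimization with random inputs can fail for $d=1$ and $\kappa=3$. Let $y[N]=z[N]$, $y[1]=y[N]+z[1]$, and $y[j]=2y[N]+z[j]$ for $1<j<N$. Perform at most $N/3$ experiments with standard Gaussian inputs. With probability tending to one, some convex combination of the inputs to nodes $2,\dots,N-1$ vanishes in all of them [Wendel, 1962]. Half of this combination fits row $1$ exactly, with half the $\ell_1$ norm of the true row.

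## 3 Decision-Making Strategy

The policy first learns to steer the network, then recovers the graph, and finally learns the mean rewards. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ denotes sufficiently large absolute constants. A *sign vector* is uniform on $\{-1,1\}^N$.

### 3.1 Online Graph Learning

Fix an accuracy $\eta$ and a failure probability $\delta$, both in $(0,1/2]$. Set

$$\lambda=20\ln(4N),\qquad K=\Big\lceil\log_2\frac{6\kappa^3N}{\eta}\Big\rceil,\qquad \xi_0=\frac{\eta}{40K\kappa^2N},$$

and $m=\lceil C(\lambda^5+\ln(K/\delta))\rceil$.

Given a batch of $m$ experiments, let $Z,Y\in\mathbb R^{N\times m}$ have as columns the inputs and responses divided by $\sqrt m$. Denote their rows by $Z_i,Y_i\in\mathbb R^m$. We fit a matrix to the batch in two steps.

**Weights.** Let $\mathcal P=\{\pm Y_j/\|Y_j\|:j\in[N]\}$. Find numbers $\Phi(p)$, vectors $u(p)$, and matrices $R(p)$ such that, for all $p,p'\in\mathcal P$,

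$$
\begin{gathered}
\Phi(p')\ge\Phi(p)+\langle u(p),p'-p\rangle+\|(I-R(p))(p'-p)\|,\\
\|u(p)\|\le\lambda,\qquad\|R(p)\|_F\le\lambda,\qquad\Phi(-p)=\Phi(p).
\end{gathered}\tag{1}
$$

This is a convex problem, and we prove that it is always feasible. Shift $\Phi$ so that its minimum is zero, and put

$$\varphi[j]=\big(\lambda+\Phi(Y_j/\|Y_j\|)\big)\,\|Y_j\| .$$

**Regression.** Row $i$ of the fitted matrix is a feasible point, with objective within $1$ of the optimum, of the linear program

$$\min_{a\in\mathbb R^N}\ \sum_j\varphi[j]\,|a[j]|\quad\text{s.t.}\quad\|Y^\top a-Y_i+Z_i\|_\infty\le\xi_0/\sqrt m.\tag{2}$$

A single fit need not be close to $A$. Algorithm 1 builds $K$ fits and trains each on the errors left by its predecessors. This training principle is familiar from adaptive algebraic multigrid [Brezina et al., 2004].

> **Algorithm 1: Training.** For $k=1,\dots,K$:
>
> 1. Repeat $m$ times, with fresh randomness:
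>    - Let $z$ be a sign vector.
>    - For $j=1,\dots,k-1$, obtain a response $y$ to $z$ and set $z\leftarrow2\big(z-(I-\hat A_j)y\big)+g$, where $g$ is a new sign vector.
>    - Record $z$ and a response to $z$.
> 2. Compute $\hat A_k$ from the $m$ recorded pairs by (1) and (2).

> **Algorithm 2: Steering to a target $y^*$.** Start from $z=0$. For $k=1,\dots,K$, obtain a response $y$ to $z$ and set $z\leftarrow z+(I-\hat A_k)(y^*-y)$. Return $z$.

> **Algorithm 3: Recovery.**
>
> 1. Run Algorithm 1 with $\eta=1/(4\sqrt N)$ and failure probability $\delta/2$.
> 2. Draw $m'=\lceil C(d\ln(eN/d)+\ln(1/\delta))\rceil$ sign vectors. Steer to each, and record the returned input and a response to it. Form $Z,Y$ as above, with $m'$ in place of $m$.
> 3. Let row $i$ of $\hat A$ minimize $\|a\|_1$ subject to $\|Y^\top a-Y_i+Z_i\|_\infty\le\xi/\sqrt{m'}$.

### 3.2 Steer-UCB Algorithm

Suppose that $\beta[i]\ge\beta_0>0$ for all $i$, with $\beta_0$ known. The agent cannot choose the value of an input, but it observes the value and can correct for it in later rounds.

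Partition the arms into $\lceil N/s\rceil$ blocks of size at most $s$. To realize a request $z\in[0,H]^N$, start with the remainder $r=z$. Run one phase for each $c=H/2,H/4,\dots$, ending with the first $c\le\xi$. A phase devotes $n_0$ rounds to each block. In each such round, select the arms of the block with $r[i]>c$ and set $r\leftarrow r-cz_t$. Summing over all rounds, return

$$z'=\sum_t c_tz_t,\qquad y=\sum_t c_ty_t=Mz',\tag{3}$$

where $c_t$ is the value of $c$ in round $t$. For a signed request, treat its positive and negative parts separately and subtract. The values of $H$, $\xi$, and $n_0$ are given in Appendix A.5.

> **Algorithm 4: Steer-UCB.**
>
> 1. Run Algorithm 3 with $\delta=1/T$, using (3) for each experiment. In its last step, use the realized inputs $z'$ and tolerance zero.
> 2. Compute $\hat w=(I-\hat A)^{-\top}\mathbf 1$.
> 3. In each remaining round, choose a feasible $x$ maximizing $\sum_i\hat w[i]E[i]x[i]$, where
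> $$E[i]=\min\Big\{1,\ \hat\beta[i]+\sqrt{\ln(2NT)/n[i]}\Big\}.$$
> Here $n[i]$ and $\hat\beta[i]$ are the number and the mean of the observations of arm $i$ during step 3, and $E[i]=1$ if $n[i]=0$.

If a step is undefined, which can happen only on the failure events bounded below, the agent continues arbitrarily.

## 4 Theoretical Analysis

Our first result requires no sparsity.

**Theorem 1 (Steering).** *Let $A$ have gain at most $\kappa$, and let $\xi\le(\eta/(N\kappa))^C$. Algorithm 1 runs in polynomial time and uses*

$$O\big(K^2(\log^5N+\log(K/\delta))\big)$$

*experiments, where $K=O(\log(N\kappa/\eta))$. With probability at least $1-\delta$, the following holds simultaneously for all $y^*\in[-1,1]^N$. Algorithm 2 uses $K$ experiments and returns an input $z$ such that*

$$\|z-(I-A)y^*\|_\infty\le\eta\qquad\text{and}\qquad\|y-y^*\|_\infty\le\eta$$

*for every possible response $y$ to $z$.*

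*Proof.* See Appendix A.3.

**Theorem 2 (Exact recovery).** *Let $A$ have gain at most $\kappa$ and in-degree at most $d$. Let $\xi\le(N\kappa)^{-C}$ and $L=\ln(N\kappa/\delta)$. Algorithm 3 runs in polynomial time, with an exponent independent of $d$, and uses*

$$O\big(d\log(eN/d)\log(N\kappa)+L^7\big)$$

*experiments. With probability at least $1-\delta$, every row of $\hat A-A$ has Euclidean norm at most $8\xi$. In particular, $\hat A=A$ when $\xi=0$.*

*Proof.* See Appendix A.4.

Both theorems tolerate inverse-polynomial errors. They therefore do not depend on encoding many coefficients in the digits of one measurement.

**Theorem 3 (Semi-bandit).** *Let $A$ be as in Theorem 2, and let $\beta[i]\ge\beta_0$ for all $i$. With probability at least $1-\delta$, the agent can recover $A$ exactly, in polynomial time, within*

$$T_0=O\Big(\frac{N}{s\beta_0}\,(dL^4+L^9)\Big)$$

*rounds. For $T\ge2$, with $w_{\max}=\max_i|w[i]|$ and $L=\ln(N\kappa T)$, Steer-UCB satisfies*

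$$\mathcal R_T\le4w_{\max}\sqrt{sNT\ln(2NT)}+O\Big(\frac{w_{\max}N}{\beta_0}(dL^4+L^9)\Big).$$

*Proof.* See Appendix A.5.

The order $\sqrt{sNT}$ is unavoidable in the worst case even when $A=0$ [Lattimore et al., 2018]. The second term replaces the cost of an $N$-round initialization, which can be of order $w_{\max}sN$. For example, suppose that $s=\Theta(N)$, that $\beta_0$ is constant, and that $\kappa$ is polynomial in $N$. Then the whole graph is known after $d\cdot\operatorname{polylog}N$ rounds.

**Proposition 1 (Lower bounds).** *Exact recovery with probability at least $3/4$ requires at least $d$ error-free experiments. In the semi-bandit, it requires at least $\max\{d,(N-1)/(2s\beta_0)\}$ rounds. Both bounds hold for nonnegative acyclic networks with a known order and $\kappa=2$.*

*Proof.* See Appendix A.6.

**Remark 3 (Hard interventions).** Theorem 1 also gives the effect of holding a set $S$ of nodes at prescribed values. Let $U$ be the complement of $S$. Inputs and outputs on $S$ are related by $M_{SS}=(I-A')^{-1}$, where

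$$A'=A_{SS}+A_{SU}(I-A_{UU})^{-1}A_{US}.$$

Splitting walks at their visits to $S$ shows that $\sum_k|A'|^k\le\bar M_{SS}$, so $A'$ has gain at most $\kappa$. With error-free experiments, we can thus steer the outputs on $S$ using inputs on $S$ alone. The other equations are unchanged, so the full response is the equilibrium under the hard intervention at the attained values.

## 5 Conclusion

Adaptive experiments allow sparse causal networks to be recovered exactly and efficiently at a cost nearly linear in the in-degree. Coherence, feedback, and an unknown order cost only a polylogarithmic factor in the size and the gain.

The results are theoretical, and we have not optimized the constants or the logarithmic exponents. They do not cover disturbances of constant size. Two further questions remain open. The first is whether efficient recovery is possible for signed cyclic networks for which $\bar M$ diverges. The second is whether the product $dN/s$ in Theorem 3 can be replaced by $d+N/s$ in polynomial time.

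## A Proofs

### A.1 Notations

Put $B=I-A$ and $h=\bar M\mathbf 1$. Inequalities between vectors or matrices are entrywise. We use the following consequences of the definition of $\bar M$:

$$\bar M\ge I,\qquad\bar M(I-|A|)=I,\qquad h\le\kappa\mathbf 1,\qquad |M|\le\bar M,\qquad |B|\le\bar M .$$

In particular, $M$ and $B$ have norm at most $\kappa$ as operators on $\ell_\infty$. A vector is *$q$-sparse* if it has at most $q$ nonzero entries.

### A.2 Auxiliary Results

**Lemma 1.** *Let $p_1,\dots,p_n\in\mathbb R^m$ be distinct, with $n\ge2$, and let $\ell=2\ln(2n)$. There exist $\Phi_i\in\mathbb R$, $u_i\in\mathbb R^m$, and $R_i\in\mathbb R^{m\times m}$, with $\|u_i\|\le8\ell$ and $\|R_i\|_F\le9\ell$, such that for all $i\ne j$,*

$$\Phi_j\ge\Phi_i+\langle u_i,p_j-p_i\rangle+\|(I-R_i)(p_j-p_i)\|.\tag{4}$$

*Proof.* Write $\Delta_{ij}=p_j-p_i$. Minimize $\Lambda$ subject to (4), $\|u_i\|\le\Lambda$, and $\|R_i\|_F\le9\ell$. This program is convex. For large $c$ and $\Lambda$, the choice $\Phi_i=c\|p_i\|^2$, $u_i=2cp_i$, $R_i=0$ is strictly feasible. After normalizing $\Phi_1=0$, the sublevel sets are compact, so the minimum is attained. Fix a minimizer, and suppose for a contradiction that $\Lambda>8\ell$.

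*Step 1: optimality conditions.* By Slater's condition, there are multipliers $\mu_{ij}\ge0$, positive only where (4) is tight, such that our solution minimizes

$$\Lambda+\sum_{i\ne j}\mu_{ij}\big(\Phi_i-\Phi_j+\langle u_i,\Delta_{ij}\rangle+\|(I-R_i)\Delta_{ij}\|\big)$$

subject only to the norm constraints. Since $\Lambda>0$, the multipliers are not all zero. Define

$$\omega_{ij}=\|(I-R_i)\Delta_{ij}\|,\qquad\tau_i=\sum_j\mu_{ij}\omega_{ij},\qquad\theta_i=\sum_j\mu_{ij}\Delta_{ij}.$$

Optimality in $\Phi_i$ and in $u_i$ gives

$$\sum_j\mu_{ij}=\sum_j\mu_{ji},\qquad\langle u_i,\theta_i\rangle=-\Lambda\|\theta_i\|.\tag{5}$$

Optimality in $R_i$ gives subgradients $\zeta_{ij}$, with $\|\zeta_{ij}\|\le1$ and $\langle\zeta_{ij},(I-R_i)\Delta_{ij}\rangle=\omega_{ij}$, such that $R_i$ maximizes $\langle\Gamma_i,R\rangle_F$ over $\|R\|_F\le9\ell$, where

$$\Gamma_i=\sum_j\mu_{ij}\zeta_{ij}\Delta_{ij}^\top .$$

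Put $\gamma_i=\|\Gamma_i\|_F$. Then $\langle\Gamma_i,R_i\rangle_F=9\ell\gamma_i$, and hence

$$\operatorname{tr}\Gamma_i=\tau_i+9\ell\gamma_i.\tag{6}$$

*Step 2: a typical direction.* Let $\alpha=\sqrt{2\ell}$. We claim that some $g\in\mathbb R^m$ satisfies, for all $i\ne j$,

$$
\begin{gathered}
|\langle g,\zeta_{ij}\rangle|\le\alpha,\qquad\langle g,\theta_i\rangle\ge-\alpha\|\theta_i\|,\\
g^\top\Gamma_iu_i\le\alpha\Lambda\gamma_i,\qquad g^\top\Gamma_ig\ge\operatorname{tr}\Gamma_i-4\ell\gamma_i.
\end{gathered}\tag{7}
$$

Take $g$ standard Gaussian. Each one-sided linear inequality fails with probability at most $e^{-\ell}$. For the quadratic inequality, let $S$ be symmetric with $\|S\|_F\le1$ and eigenvalues $s_k$. Since $x-\ln(1+x)\le x^2$ for $|x|\le1/2$,

$$\mathbb E\,e^{-(g^\top Sg-\operatorname{tr}S)/4}=\prod_ke^{s_k/4}(1+s_k/2)^{-1/2}\le e^{1/8}.$$

If $\gamma_i>0$, apply this to the symmetric part of $\Gamma_i/\gamma_i$. By Markov's inequality, the quadratic inequality fails with probability at most $2e^{-\ell}$. It is trivial if $\gamma_i=0$. The total failure probability is at most $(2n^2+2n)e^{-\ell}<1$, which proves the claim.

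*Step 3: tilting the multipliers.* Set $\mu'_{ij}=\mu_{ij}(1+\langle g,\zeta_{ij}\rangle/\alpha)$, so that $0\le\mu'_{ij}\le2\mu_{ij}$. By (6) and (7),

$$\sum_j\mu'_{ij}\langle g,\Delta_{ij}\rangle=\langle g,\theta_i\rangle+\frac{g^\top\Gamma_ig}{\alpha}\ge-\alpha\|\theta_i\|+\frac{\tau_i+5\ell\gamma_i}{\alpha}.$$

By tightness of (4) on the support of $\mu$, together with (5) and (7),

$$
\begin{aligned}
\sum_j\mu'_{ij}(\Phi_j-\Phi_i)&=\langle u_i,\theta_i\rangle+\frac{g^\top\Gamma_iu_i}{\alpha}+\sum_j\mu'_{ij}\omega_{ij}\\
&\le-\Lambda\|\theta_i\|+\Lambda\gamma_i+2\tau_i .
\end{aligned}
$$

Define $\Psi_j=\langle g,p_j\rangle-(2\alpha/\Lambda)\Phi_j$. Combining the two bounds and using $\alpha^2=2\ell$ gives

$$\sum_j\mu'_{ij}(\Psi_j-\Psi_i)\ge\alpha\|\theta_i\|+\Big(1-\frac{8\ell}{\Lambda}\Big)\frac{\tau_i}{\alpha}+\frac{\ell\gamma_i}{\alpha}.\tag{8}$$

All three coefficients on the right are positive.

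*Step 4: a maximum principle.* The set $V=\{i:\sum_j\mu_{ij}>0\}$ is nonempty. By (5), $\mu_{ij}>0$ implies $j\in V$. Choose $i\in V$ maximizing $\Psi_i$, breaking ties in favor of the largest $\|p_i\|$. The left side of (8) is then nonpositive, so $\theta_i=0$ and $\tau_i=0$. Consequently,

$$\sum_j\mu_{ij}(\Psi_j-\Psi_i)=\langle g,\theta_i\rangle-\frac{2\alpha}{\Lambda}\big(\langle u_i,\theta_i\rangle+\tau_i\big)=0.$$

Every $j$ with $\mu_{ij}>0$ therefore also maximizes $\Psi$, and so has $\|p_j\|\le\|p_i\|$. But $\theta_i=0$ expresses $p_i$ as a convex combination of these points, all distinct from $p_i$. This contradicts strict convexity of $\|\cdot\|^2$. ∎

**Lemma 2.** *For any nonzero $Y_1,\dots,Y_N$, problem (1) is feasible. For the weights $\varphi$ obtained from any solution, and for each $i$, there are a vector $\tilde u_i$ and a subspace $E_i$ such that*

$$\|\tilde u_i\|\le4\lambda,\qquad\dim E_i\le4\lambda^2+1,\qquad\langle\tilde u_i,Y_i\rangle=\varphi[i],$$

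*and, for all $j$,*

$$|\langle\tilde u_i,Y_j\rangle|+\tfrac12\operatorname{dist}(Y_j,E_i)\le\varphi[j].\tag{9}$$

*Proof.* Apply Lemma 1 to $\mathcal P$, for which $\ell\le\lambda/10$. Average the solution with its reflection $p\mapsto(\Phi(-p),-u(-p),R(-p))$. By convexity, the average satisfies (1).

Now take any solution with $\min\Phi=0$. Since $\mathcal P$ has diameter $2$, (1) gives $\Phi\le2\lambda$. Fix $i$ and let $p=Y_i/\|Y_i\|$.

Let $E$ be spanned by the right singular vectors of $I-R(p)$ with singular values below $1/2$. Each such unit vector $v$ has $\|R(p)v\|>1/2$, so $\dim E\le4\lambda^2$. Moreover, $\|(I-R(p))v\|\ge\frac12\operatorname{dist}(v,E)$ for every $v$. Put

$$E_i=E+\mathbb Rp,\qquad\tilde u_i=u(p)+\big(\lambda+\Phi(p)-\langle u(p),p\rangle\big)p.$$

The component of $\tilde u_i$ along $p$ is $\lambda+\Phi(p)\le3\lambda$, and its orthogonal component has norm at most $\lambda$. This proves the first three claims.

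The coefficient in parentheses is nonnegative, and $\langle p,p'\rangle\le1$ for all $p'\in\mathcal P$. Hence

$$\langle\tilde u_i,p'\rangle\le\lambda+\Phi(p)+\langle u(p),p'-p\rangle\le\lambda+\Phi(p')-\tfrac12\operatorname{dist}(p',E_i).$$

Taking $p'=\pm Y_j/\|Y_j\|$ and multiplying by $\|Y_j\|$ gives (9). ∎

The next lemma is an application of Maurey's empirical method, as in the transfer principle of Oliveira [2016].

**Lemma 3.** *Suppose that $\|F^\top c\|\le2\|Y^\top c\|$ for all $\nu q$-sparse $c$. If $v$ is a convex combination of $q$-sparse vectors $c$ with $\|Y^\top c\|\le\rho$, then*

$$\|F^\top v\|\le2\|Y^\top v\|+2\rho/\sqrt\nu .$$

*Proof.* Draw $\nu$ independent vectors according to the convex combination, and let $\bar c$ be their average. It is $\nu q$-sparse, has mean $v$, and satisfies $\mathbb E\|Y^\top(\bar c-v)\|^2\le\rho^2/\nu$. By Jensen's inequality,

$$\|F^\top v\|\le\mathbb E\|F^\top\bar c\|\le2\,\mathbb E\|Y^\top\bar c\|\le2\|Y^\top v\|+2\rho/\sqrt\nu.\qquad∎$$

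**Lemma 4** ([Vershynin, 2010, Theorem 5.39], applied in an orthonormal basis of $V$). *Let $V\subseteq\mathbb R^n$ be a fixed subspace, and let $G\in\{-1,1\}^{n\times m}$ be uniformly random. If $m\ge C(\dim V+\ln(2/\delta'))$, then with probability at least $1-\delta'$,*

$$\tfrac34\|v\|\le\|G^\top v\|/\sqrt m\le2\|v\|\qquad\text{for all }v\in V.$$

### A.3 Proof of Theorem 1

The hypothesis gives $\xi\le\xi_0/2$. Algorithms 1 and 2 may round each response to within $\xi_0/(2\kappa)$, which adds at most $\xi_0/2$ to its disturbance. We therefore assume only that all disturbances are bounded by $\xi_0$.

Define

$$D_k=I-(I-\hat A_k)M=(\hat A_k-A)M,$$

and define the block matrices

$$X_0=I,\qquad X_k=[\,2D_kX_{k-1}\ \ I\,].$$

Without disturbances, an input recorded in stage $k+1$ equals $X_kg$ for a vector $g$ of independent signs. Let $\sigma_k\ge\mathbf 1$ be the vector of Euclidean row norms of $X_k$. We show that, with probability at least $1-\delta$,

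$$\bar M\sigma_k\le3h\qquad\text{for }k=0,\dots,K.\tag{10}$$

The blocks of $X_k$ are $P_{k,j}=2^{k-j}D_k\cdots D_{j+1}$ for $0\le j\le k$. Since $\sigma_k\le\bar M\sigma_k$, inequality (10) implies

$$\|P_{k,j}\|\le3\kappa\sqrt N.\tag{11}$$

Inequality (10) holds for $k=0$. Assume that it holds up to some $k<K$, and condition on the first $k$ stages. Write $\sigma=\sigma_k$ and $F=MX_k$, and set

$$q=\lfloor4\lambda^2\rfloor+3,\qquad\nu=\lceil624\lambda\rceil^2 .$$

*Step 1: the batch of stage $k+1$.* With disturbance $\varepsilon_j$, the $j$th update in Algorithm 1 is

$$z\leftarrow2D_jz-2(I-D_j)\varepsilon_j+g_j .$$

Thus the recorded input is

$$z=X_kg-\sum_{j=1}^k(2P_{k,j}-P_{k,j-1})\varepsilon_j .$$

Let $y$ be its recorded response. By (11), both $z$ and $By$ lie within Euclidean distance $10K\kappa N\xi_0\le1/4$ of $X_kg$. Because $X_k$ has an identity block, we can write $By=X_k(g+e)$ with $\|e\|\le1/4$. Collecting the batch gives

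$$Y=F(G+G')/\sqrt m,$$

where $G$ is a fresh sign matrix and $\|G'\|\le\sqrt m/4$.

Apply Lemma 4 to the span of each set of at most $\nu q$ rows of $F$, and to each row of $X_k$. Since $\nu q=O(\lambda^4)$, our choice of $m$ permits a union bound. With probability at least $1-\delta/K$,

$$\|F^\top c\|\le2\|Y^\top c\|\ \text{ for all $\nu q$-sparse }c,\qquad\|Z_i\|+\xi_0\le3\sigma[i]\ \text{ for all }i.\tag{12}$$

The event used here depends only on $G$, so (12) holds for every choice of disturbances.

*Step 2: the error in one row.* Fix $i$, and let $A_i$ and $\hat A_i$ denote row $i$ of $A$ and of $\hat A_{k+1}$. Both are feasible in (2), and both have objective at most $(|A|\varphi)[i]+1$. Write $d_j=\operatorname{dist}(Y_j,E_i)$, with $E_i$ from Lemma 2. For either row $a$, Lemma 2 and (12) give

$$
\begin{aligned}
\tfrac12\sum_j|a[j]|\,d_j&\le\sum_j\varphi[j]\,|a[j]|-\langle\tilde u_i,Y^\top a\rangle\\
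&\le(|A|\varphi)[i]+1-\varphi[i]+4\lambda(\|Z_i\|+\xi_0)\le J[i],
\end{aligned}
$$

where

$$J=(|A|-I)\varphi+13\lambda\sigma .$$

Hence $v=\hat A_i-A_i$ satisfies $\sum_j|v[j]|d_j\le4J[i]$ and $\|Y^\top v\|\le2\xi_0$.

Let $\Pi$ be the orthogonal projection onto $E_i$. Consider the vectors $c$ that vanish outside the support of $v$, satisfy $c[j]v[j]\ge0$ for all $j$, and obey

$$\Pi Y^\top c=\Pi Y^\top v,\qquad\sum_j|c[j]|d_j=\sum_j|v[j]|d_j,\qquad\|c\|_1=\|v\|_1 .$$

They form a polytope that contains $v$ and is cut out of an orthant by at most $q$ linear equations. Its vertices are therefore $q$-sparse. Splitting $Y^\top c$ along $E_i$ and its orthogonal complement shows that each vertex satisfies $\|Y^\top c\|\le2\xi_0+4J[i]$. Lemma 3 now gives

$$\|F^\top v\|\le8\xi_0+8J[i]/\sqrt\nu.\tag{13}$$

*Step 3: summing the errors along walks.* The vector $F^\top v$ is row $i$ of $D_{k+1}X_k$. By (13),

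$$\sigma_{k+1}\le(1+16\xi_0)\mathbf 1+16J/\sqrt\nu .$$

An individual entry of $J$ may be far larger than the corresponding entry of $\sigma$. However, the weights telescope under $\bar M$:

$$\bar MJ=-\varphi+13\lambda\bar M\sigma\le39\lambda h .$$

Since $\bar M$ is nonnegative,

$$\bar M\sigma_{k+1}\le\big(1+16\xi_0+624\lambda/\sqrt\nu\big)h\le3h .$$

This completes the induction. A union bound over the $K$ stages proves (10).

*Step 4: steering.* Let $z_k$ be the iterate of Algorithm 2 after $k$ updates, and put $e_k=By^*-z_k$. Then

$$e_k=D_ke_{k-1}+(I-D_k)\varepsilon_k,\qquad\|e_0\|\le\kappa\sqrt N.$$

Unrolling this recursion and applying (11) gives

$$\|e_k\|\le3\kappa^2N\,2^{-k}+9\kappa N\xi_0.\tag{14}$$

By the choice of $K$ and $\xi_0$, we have $\|e_K\|+\xi_0\le\eta/\kappa$. This proves the bound on the input. Any response to $z_K$ satisfies $y-y^*=M(\varepsilon-e_K)$, which proves the bound on the output. The argument uses only (10), so it applies to all targets at once. Algorithm 1 performs $mK(K+1)/2$ experiments.

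*Step 5: running time.* Rounded responses have $O(\log(N\kappa/\eta))$ bits per coordinate. On the event (12),

$$\|Y_j\|\le3(\bar M\sigma)[j]\le9\kappa,$$

and every $2$-sparse $c$ satisfies

$$\|Y^\top c\|\ge\tfrac12\|M^\top c\|\ge\frac{\|c\|}{2\kappa\sqrt N}.$$

The points of $\mathcal P$ are therefore at least $1/(18\kappa^2\sqrt N)$ apart.

Take the solution constructed in Lemma 2 and add $2p$ to each $u(p)$. Both norm bounds then hold with $0.9\lambda$, and the inequality for $p\ne p'$ has slack at least $\|p'-p\|^2$. Within the subspace of even $\Phi$, the feasible set thus contains a ball of inverse-polynomial radius, whose center has polynomial norm. The ellipsoid method finds a feasible point in polynomial time.

Problem (2) is a linear program, and its allowed additive error absorbs the rounding of $\varphi$. The total time is polynomial in $N$ and $\log(\kappa/(\eta\delta))$. We halt any run that exceeds this bound. ∎

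### A.4 Proof of Theorem 2

Work on the event of Theorem 1, which has probability at least $1-\delta/2$. Each recorded response is within $1/(4\sqrt N)$ of its target in every coordinate. Hence

$$Y=(G+G')/\sqrt{m'},$$

where $G$ is the matrix of targets and $\|G'\|\le\sqrt{m'}/4$. Also, $\|Y_j\|\le2$ for all $j$. By Lemma 4 and a union bound over supports, with probability at least $1-\delta/2$,

$$\|c\|\le2\|Y^\top c\|\qquad\text{for all $256d$-sparse }c .$$

Let $v$ be row $i$ of $\hat A-A$. The true row is feasible, so $\|Y^\top v\|\le2\xi$. It is also $d$-sparse, with $\ell_1$ norm at least that of the estimate. Thus at least half of the $\ell_1$ mass of $v$ lies on its support, and $\|v\|_1\le2\sqrt d\,\|v\|$.

The vector $v$ is a convex combination of $1$-sparse vectors of norm $\|v\|_1$. Apply Lemma 3 with $F=I$, $q=1$, $\nu=256d$, and $\rho=2\|v\|_1$:

$$\|v\|\le4\xi+\frac{\|v\|_1}{4\sqrt d}\le4\xi+\frac{\|v\|}2 .$$

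Therefore $\|v\|\le8\xi$. Beyond training, the algorithm uses $m'(K+1)$ experiments and solves $N$ linear programs. ∎

### A.5 Proof of Theorem 3

*Identification.* Run Algorithm 3 with failure probability $\delta/2$ and $\xi=(N\kappa)^{-C}$. By (10), Step 1 of Appendix A.3, and (14), its requests on the success event are bounded in $\ell_\infty$ by a known $H=(N\kappa)^{O(1)}$. Each request therefore needs $O(L)$ phases. Take $n_0=\lceil CL/\beta_0\rceil$.

Consider an arm whose rewards, observed or not, sum to at least $1$ over the $n_0$ rounds of its block in a phase. Suppose that $0\le r[i]\le2c$ when the phase starts. The remainder stays nonnegative, because the arm is selected only when $r[i]>c$. It also ends at most $c$: otherwise the arm was selected in all $n_0$ rounds, and its remainder fell by at least $c$. If this reward condition holds for every arm and phase, induction gives $\|z'-z\|_\infty\le\xi$ in (3).

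The schedule of blocks is deterministic, and $\mathbb Ee^{-b_t[i]}\le e^{-\beta_0/2}$. Each reward condition thus fails with probability at most $e^{1-n_0\beta_0/2}$. There are polynomially many conditions in $N$ and $L$, so all hold with probability at least $1-\delta/2$.

On this event, (3) implements experiments with error $\xi$. The final pairs satisfy $y=Mz'$ exactly. The proof of Theorem 2, applied to these pairs with tolerance zero, gives $Y^\top v=0$ and hence $\hat A=A$.

There are $O(dL^2+L^7)$ experiments, each taking $O(Ln_0\lceil N/s\rceil)$ rounds. This proves the bound on $T_0$.

*Regret.* The remaining argument is the usual one for combinatorial UCB. Any round has regret at most $2sw_{\max}$. By Hoeffding's inequality and a union bound over arms and sample sizes, with probability at least $1-1/T$,

$$0\le E[i]-\beta[i]\le\min\Big\{1,\ 2\sqrt{\ln(2NT)/n[i]}\Big\}$$

throughout step 3. If also $\hat A=A$, arms with $w[i]<0$ are never selected, and the regret in round $t$ is at most

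$$w_{\max}\sum_i(E[i]-\beta[i])\,x_t[i].$$

An arm selected $n_i$ times contributes at most $w_{\max}\big(1+4\sqrt{n_i\ln(2NT)}\big)$. Moreover, $\sum_i\sqrt{n_i}\le\sqrt{sNT}$. Adding the identification rounds and the two failure events gives

$$\mathcal R_T\le w_{\max}\Big(4\sqrt{sNT\ln(2NT)}+N+2sT_0+4s\Big).\qquad∎$$

### A.6 Proof of Proposition 1

Let node $1$ have parents $2,\dots,d+1$, with weights uniform on $[0,1/d]^d$, and let there be no other edges. Fix the randomness of the agent and of the rewards. Each experiment or round reveals one linear functional of the weights, determined by the earlier observations. After fewer than $d$ observations, the conditional distribution of the weights is almost surely uniform on a slice of positive dimension. Exact recovery then has probability zero.

For the second bound, let all rewards be Bernoulli with mean $\beta_0$. Under $A=0$, the expected number of nonzero inputs in $T$ rounds is at most $s\beta_0T$. Hence some node $j\ne1$ receives a nonzero input with probability at most $s\beta_0T/(N-1)$. Until it does, the observations coincide with those of the network whose only edge is $j\to1$, with weight one. Identifying both networks with probability at least $3/4$ requires total variation distance at least $1/2$ between the two observation laws. Therefore $T\ge(N-1)/(2s\beta_0)$. ∎
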